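\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Computing the Bimatrix Maximin Via a Trilinear Minimax Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $R$ and $C$ be real $m\times n$ payoff matrices and let $\Delta=S_m\times S_n$, where $S_k$ is the unit simplex. For $p=(x,y)\in\Delta$ write $R[p]=x^TRy$ and $C[p]=x^TCy$. Kalantari's Trilinear Minimax Relaxation bounds the maximin value $\lambda_*=\max_{p}\min\{R[p],C[p]\}$ by the minimax value $\lambda^*=\min_{\alpha\in S_2}\max_p(\alpha_1R[p]+\alpha_2C[p])$. For nonnegative payoffs it yields a profile within a factor $1/2$ of optimal. We replace the inequality $\lambda_*\le\lambda^*$ by an exact formula for $\lambda_*$, and we prove the following, with time measured on the real RAM.

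$\bullet$ $\lambda^*=\lambda_*$ if and only if both players can receive at least $\lambda^*$ while one of them plays a pure strategy. This can be decided in $O(mn)$ time. In the same time one finds a profile whose smaller payoff is at least that of every Nash Equilibrium.

$\bullet$ For nonnegative payoffs, a profile paying both players at least $(8/9-\varepsilon)\lambda_*$ can be computed in $O(mn/\varepsilon)$ time.

$\bullet$ Achieving any factor above $8/9$ is at least as hard as detecting a triangle in a graph, even with payoffs in $\{0,1,4\}$. For nonnegative payoffs, $O(\varepsilon^{-4})$ Boolean matrix products achieve the factor $1-\varepsilon$.

$\bullet$ For arbitrary payoffs and $2\le m\le n$, $\lambda_*$ can be computed exactly in $O(m^2n\log n)$ expected time, compared with $O(m^2n^2)$ for support enumeration.

We also extend the criterion for $\lambda^*=\lambda_*$ to any number of players.
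\end{abstract}

\section{Introduction}\label{sec1}

The theory of two-player games rests on two existence theorems. Let $S_k$ be the set of probability vectors in $\mathbb R^k$, let $\Delta=S_m\times S_n$, and for an $m\times n$ matrix $A$ and $p=(x,y)\in\Delta$ put $A[p]=A[x,y]=x^TAy$.

\begin{theorem}[\textnormal{von Neumann \cite{Von}}]\label{vn}
Every real $m\times n$ matrix $A$ satisfies
\[
\min_{y\in S_n}\max_{x\in S_m}A[x,y]=\max_{x\in S_m}\min_{y\in S_n}A[x,y].
\]
\end{theorem}

In a bimatrix game the players, \textit{Row} and \textit{Column}, are paid according to two unrelated matrices $R=(r_{ij})$ and $C=(c_{ij})$.

\begin{theorem}[\textnormal{Nash \cite{Nash}}]
The set $\Delta_*$ of profiles $p_*=(x_*,y_*)\in\Delta$ such that $R[x,y_*]\le R[p_*]$ and $C[x_*,y]\le C[p_*]$ for all $(x,y)\in\Delta$ is nonempty.
\end{theorem}

The members of $\Delta_*$ are the \textit{Nash Equilibria}, and finding one is PPAD-complete \cite{CDT}. Kalantari \cite{Kal} proposed to look instead for a profile whose \emph{payoffs} compare well with those of every equilibrium. Set
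\[
M[\alpha,p]=\alpha_1R[p]+\alpha_2C[p],\qquad V[p]=\min\{R[p],C[p]\}=\min_{\alpha\in S_2}M[\alpha,p],
\]
\[
\lambda^*=\min_{\alpha\in S_2}\max_{p\in\Delta}M[\alpha,p],\qquad \lambda_*=\max_{p\in\Delta}V[p].
\]
His \textit{Trilinear Minimax Relaxation} (TMR) \cite[Theorem 3]{Kal} states that $\lambda_*\le\lambda^*$, so that $V[p_*]\le\lambda^*$ on $\Delta_*$. The number $\lambda^*$ is the value of a linear program over correlated strategies, solvable in $O(mn)$ time. The game is called \textit{gap-free} if $\lambda^*=\lambda_*$, and TMR says that this happens exactly when the program has an optimal solution of rank one. For nonnegative payoffs, rounding an optimal solution gives a profile with $V[p]\ge\lambda^*/2$ \cite[Theorem 4]{Kal}. That paper leaves open how to decide gap-freeness, for two players and for more, and it gives no algorithm for $\lambda_*$.

The number $\lambda_*$ has also been studied under other names. It is the \textit{team-maxmin value} of von Stengel and Koller \cite{SK} for a team of two facing an adversary with two actions. Up to sign, it is the \textit{minmax} or \textit{threat value} of that adversary. With many adversary actions this value is NP-hard to compute \cite{Borgs}. The work closest to ours is that of Hansen, Hansen, Miltersen and S{\o}rensen \cite{HHMS}. Their support enumeration, specialized to our case, finds $\lambda_*$ by solving all $O(m^2n^2)$ subgames of size $2\times2$. They also give a linear-time algorithm for games in which the payoffs take only two distinct values. Basilico, Celli, De Nittis and Gatti \cite{BCDG} study the ratio $\lambda^*/\lambda_*$, and their rounding again gives the factor $1/2$ in our setting. We know of no earlier exact algorithm faster than support enumeration, and of no earlier linear-time factor better than $1/2$.

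Our main theorem expresses $\lambda_*$ as a maximum over the weights $\alpha$ and over pairs of cells. A companion formula for $\lambda^*$ shows where the gap comes from and gives a linear-time test for gap-freeness. For nonnegative payoffs the formula raises the linear-time factor from $1/2$ to $8/9-\varepsilon$, for each fixed $\varepsilon>0$. The constant $8/9$ cannot be increased unless triangles in $N$-vertex graphs can be detected in $O(N^2)$ time. When the benchmark is the best Nash Equilibrium, an elementary argument removes the loss altogether. As in \cite{Kal}, all guarantees concern payoffs, and the profiles we compute need not be $\varepsilon$-equilibria.

Running times refer to the unit-cost real RAM. In Theorems \ref{alg}(1) and \ref{multi}(2) we also make the usual assumption that real roots of polynomials of bounded degree can be found at unit cost. A game of bounded size is then solved in constant time.

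Section \ref{sec2} introduces paths between cells and their values. Section \ref{sec3} states and proves the main theorem. Section \ref{sec4} gives the exact algorithm, the approximation scheme and some examples, and Subsection \ref{sec4-1} gives the hardness reductions. Section \ref{sec5} treats three or more players. The final remarks list what remains open.

\section{A Path Formulation for Bimatrix Games}\label{sec2}

A \textit{cell} is a pair $w=(i,j)$, identified with the pure profile $(e_i,e_j)$. Write $M_w(\alpha)=\alpha_1r_w+\alpha_2c_w$, and let
\[
I_+=\{w: r_w\ge c_w\},\qquad I_-=\{w: r_w\le c_w\}.
\]
We will use the best values of $V$ when one or both players are restricted to pure strategies:
\[
\lambda_0=\max_{i,j}V[e_i,e_j],\quad \lambda_R=\max_{i,\,y}V[e_i,y],\quad \lambda_C=\max_{x,\,j}V[x,e_j],\quad \lambda_1=\max\{\lambda_R,\lambda_C\}.
\]
A maximum over the empty set is $-\infty$.

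\subsection{A Game Theoretic Interpretation of Paths}

Suppose that the players start at a cell $u=(i,j)\in I_+$, which favors Row, and end at a cell $v=(i',j')\in I_-$, which favors Column. They move one at a time. First Row shifts part of its probability from $i$ to $i'$. Then Column shifts all of its probability from $j$ to $j'$. Finally Row completes its shift. With $x=\xi e_i+(1-\xi)e_{i'}$, they follow the polygonal path
\begin{equation}\label{path}
(e_i,e_j)\ \to\ (x,e_j)\ \to\ (x,e_{j'})\ \to\ (e_{i'},e_{j'}).
\end{equation}
At some point of the path the two payoffs agree, and there both equal $M[\alpha,p]$, whatever $\alpha$ is. So a path on which the weighted payoff stays high, for even one choice of $\alpha$, contains a profile that is good for both players.

\subsection{The Value of a Path}

For real $a,b,c,d$ define
\begin{equation}\label{pidef}
\pi(a,d;b,c)=\max_{0\le\xi\le1}\ \min\{a,\ \xi a+(1-\xi)c,\ \xi b+(1-\xi)d,\ d\}.
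\end{equation}
The \textit{pass value} of the cells $u=(i,j)$ and $v=(i',j')$ is
\[
\pi_\alpha(u,v)=\pi\big(M_{ij}(\alpha),M_{i'j'}(\alpha);\,M_{ij'}(\alpha),M_{i'j}(\alpha)\big).
\]
With these arguments, the four terms in (\ref{pidef}) are the values of $M[\alpha,\cdot]$ at the four vertices of (\ref{path}). The name is borrowed from the mountain pass levels of critical point theory \cite{AR}, although we use none of that theory.

\begin{theorem}\label{pass}
(1) The function $\pi$ is positively homogeneous and nondecreasing in each argument, and
\begin{equation}\label{closed}
\pi(a,d;b,c)=
\begin{cases}
\min\{a,d\}&\text{if }\max\{b,c\}\ge\min\{a,d\},\\[4pt]
\dfrac{ad-bc}{a+d-b-c}&\text{otherwise.}
\end{cases}
\end{equation}

(2) Given $\alpha\in S_2$, $u\in I_+$ and $v\in I_-$, a profile $p$ with $V[p]\ge\pi_\alpha(u,v)$ can be found with $O(1)$ arithmetic operations.

(3) If $a,b,c,d\ge0$, then $\max\{\pi(a,d;0,c),\ \pi(a,d;b,0)\}\ge\frac89\,\pi(a,d;b,c)$.
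\end{theorem}

\begin{proof}
(1): Homogeneity, monotonicity and the bound $\pi\le\min\{a,d\}$ are immediate from (\ref{pidef}). The bound is attained at $\xi=0$ if $c\ge\min\{a,d\}$, and at $\xi=1$ if $b\ge\min\{a,d\}$. In the remaining case the second term of (\ref{pidef}) increases from $c$ to $a$, and the third decreases from $d$ to $b$. The other two terms are therefore redundant. The maximum occurs at the crossing point $\xi=(d-c)/(a+d-b-c)\in(0,1)$, which gives (\ref{closed}).

(2): Take the maximizing $\xi$ from (1). On each segment of (\ref{path}) only one player moves, so $R$ and $C$ are affine there. Hence $M[\alpha,\cdot]\ge\pi_\alpha(u,v)$ on the whole path. The function $R-C$ is nonnegative at $u$ and nonpositive at $v$, so solving a linear equation on one of the segments gives a point $p$ with $R[p]=C[p]$. At this point $V[p]=M[\alpha,p]$.

(3): By (\ref{closed}), $\pi$ is symmetric in $b$ and $c$, so assume $b\le c$. If $c\ge\min\{a,d\}$, then $\pi(a,d;0,c)=\pi(a,d;b,c)$. Otherwise put $g=\sqrt{ad}>c$ and $\sigma=a+d\ge2g$. Since $(\sigma-2c)/(\sigma-c)$ is nondecreasing in $\sigma$,
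\[
\frac{\pi(a,d;0,c)}{\pi(a,d;c,c)}=\frac{g^2}{g^2-c^2}\cdot\frac{\sigma-2c}{\sigma-c}\ \ge\ \frac{2g^2}{(g+c)(2g-c)}\ \ge\ \frac{2g^2}{(3g/2)^2}=\frac89 .
\]
Finally, $\pi(a,d;c,c)\ge\pi(a,d;b,c)$ by monotonicity.
\end{proof}

\section{A Trilinear Minimax Identity and Nash Equilibrium}\label{sec3}

We can now state the main result. Its first three parts make no assumption on the signs of the payoffs.

\begin{theorem}\label{main} {\bf (Trilinear Minimax Identity)}

(I) For all real $m\times n$ matrices $R$ and $C$,
\begin{align}
\lambda^*&=\max\Big\{\lambda_0,\ \max_{\alpha\in S_2}\ \max_{u\in I_+,\,v\in I_-}\min\{M_u(\alpha),M_v(\alpha)\}\Big\},\label{upper}\\
\lambda_*&=\max\Big\{\lambda_0,\ \max_{\alpha\in S_2}\ \max_{u\in I_+,\,v\in I_-}\pi_\alpha(u,v)\Big\}.\label{lower}
\end{align}

(II) $\lambda^*=\lambda_*$ if and only if $\lambda^*=\lambda_1$.

(III) The numbers $\lambda_R,\lambda_C,\lambda^*$ and a profile $\widehat p$ with $V[\widehat p]=\lambda_1$ can be computed in $O(mn)$ time. Thus gap-freeness can be decided in $O(mn)$ time. Whether or not the game is gap-free,
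\begin{equation}\label{chain}
\max_{p_*\in\Delta_*}V[p_*]\ \le\ \min\{\lambda_R,\lambda_C\}\ \le\ V[\widehat p]\ \le\ \lambda_*\ \le\ \lambda^*.
\end{equation}

(IV) If $R$ and $C$ are nonnegative and $0<\varepsilon<8/9$, a profile $p$ with $V[p]\ge(8/9-\varepsilon)\lambda_*$ can be computed deterministically in $O(mn/\varepsilon)$ time.
\end{theorem}

\begin{proof}
(I): We begin with (\ref{upper}). Write $\alpha=(z,1-z)$. Then $M_w=c_w+z(r_w-c_w)$ is nondecreasing in $z$ for $w\in I_+$ and nonincreasing for $w\in I_-$. Let $F(z)=\max_{u\in I_+}M_u$ and $G(z)=\max_{v\in I_-}M_v$, so that $\lambda^*=\min_z\max\{F(z),G(z)\}$. The right side of (\ref{upper}) is $\max\{\lambda_0,\max_z\min\{F(z),G(z)\}\}$.

For any $z,z'$, monotonicity gives $F(z')\ge F(z)$ or $G(z')\ge G(z)$. Hence $\lambda^*\ge\min\{F(z),G(z)\}$, and clearly $\lambda^*\ge\lambda_0$. Conversely, if $F(z)=G(z)$ for some $z$, then $\lambda^*\le\min\{F(z),G(z)\}$. If there is no such $z$, then either $F>G$ throughout and $\lambda^*=F(0)=\max_{u\in I_+}c_u\le\lambda_0$, or $G>F$ throughout and $\lambda^*=G(1)=\max_{v\in I_-}r_v\le\lambda_0$. This proves (\ref{upper}).

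In (\ref{lower}), the inequality $\ge$ follows from Theorem \ref{pass}(2). For the reverse inequality we use a fact from \cite{HHMS}, which rests on \cite{SS}:
\begin{equation}\label{supp}
\text{$V$ has a maximizer in which each player uses at most two actions.}
\end{equation}
Here is its proof. Fix the strategy $y$ of a maximizer, and consider the convex hull of the points $(R[e_i,y],C[e_i,y])\in\mathbb R^2$. The smaller coordinate cannot be maximized at an interior point of this hull. It is therefore maximized on a segment joining two of the points, so two rows suffice. Fix the resulting $x$ and repeat the argument for the columns.

\smallskip
\emph{Case 1: $\lambda_*=\lambda_1$.} Then $\lambda_*$ is the maximin value of a subgame consisting of one row or one column. By Theorem \ref{vn} it is also the minimax value of that subgame. By (\ref{upper}) for the subgame, either $\lambda_*\le\lambda_0$, or $\lambda_*=\min\{M_u(\alpha),M_v(\alpha)\}$ for some $\alpha$ and some $u\in I_+$, $v\in I_-$ in that row or column. For such cells the arguments of $\pi$ satisfy $\{b,c\}=\{a,d\}$, so this minimum equals $\pi_\alpha(u,v)$ by (\ref{closed}).

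\smallskip
\emph{Case 2: $\lambda_*>\lambda_1$.} Take a maximizer $p$ as in (\ref{supp}). Each player uses exactly two actions. Describe the profiles of this $2\times2$ subgame by the deviations $s,t$ from $p$ of the probabilities of the first row and the first column. They form a rectangle $\Omega$ with the origin in its interior. On the boundary of $\Omega$ one player is pure, so $V<\lambda_*$ there. Write
\[
R=R[p]+r_1s+r_2t+r_3st,\qquad C=C[p]+c_1s+c_2t+c_3st .
\]
If $r_1c_1\ge0$, we could move along the $s$-axis to the boundary without decreasing either payoff. Hence $r_1c_1<0$. It follows that $R[p]=C[p]=\lambda_*$, since otherwise a small change of $s$ would increase $V$. The gradients $(r_1,r_2)$ and $(c_1,c_2)$ are nonzero, and no direction has positive inner product with both. They therefore point in opposite directions. Choosing $\alpha\in S_2$ so that they cancel, we get
\[
M[\alpha,\cdot]=\lambda_*+\kappa st\quad\text{on }\Omega
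\]
for some $\kappa$. Put $D=R-C$, and recall that $V=M[\alpha,\cdot]$ wherever $D=0$.

The value $D(0,0)=0$ is an average of the values of $D$ at the four corners. Since the boundary of $\Omega$ is connected, $D$ vanishes somewhere on it. If $\kappa=0$, then $V=\lambda_*$ at that boundary point, which is impossible. So $\kappa\ne0$, and after exchanging the two columns if necessary, $\kappa>0$.

On the convex sets $\Omega_+=\Omega\cap\{s,t>0\}$ and $\Omega_-=\Omega\cap\{s,t<0\}$ we have $M[\alpha,\cdot]>\lambda_*$. Thus $D$ has no zero on either set, and it has a constant sign on each. Since $r_1-c_1\neq0$, the derivative of $D$ at the origin in the direction $(1,\delta)$ is nonzero for small $\delta>0$. The two signs are therefore opposite. Of the two corners lying in $\Omega_+\cup\Omega_-$, one is a cell $u\in I_+$ and the other a cell $v\in I_-$.

Let $a,d$ be the values of $M[\alpha,\cdot]$ at $u,v$, and $b,c$ its values at the other two corners. From the form $\lambda_*+\kappa st$ we obtain
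\begin{equation}\label{strict}
\min\{a,d\}>\lambda_*>\max\{b,c\},\qquad (a-\lambda_*)(d-\lambda_*)=(b-\lambda_*)(c-\lambda_*).
\end{equation}
Hence $\lambda_*=(ad-bc)/(a+d-b-c)=\pi_\alpha(u,v)$. This proves (\ref{lower}).

\smallskip
(II): We always have $\lambda_1\le\lambda_*\le\lambda^*$, so $\lambda^*=\lambda_1$ implies $\lambda^*=\lambda_*$. If $\lambda_*>\lambda_1$, then (\ref{upper}) and (\ref{strict}) give $\lambda^*\ge\min\{a,d\}>\lambda_*$. So $\lambda^*=\lambda_*$ implies $\lambda^*=\lambda_1$.

\smallskip
(III): By Theorem \ref{vn}, $\max_yV[e_i,y]=\min_\alpha\max_jM_{ij}(\alpha)$. This is a linear program with two variables and $O(n)$ constraints. Linear programs of fixed dimension are solvable in linear time \cite{Meg}, and an optimal $y$ is obtained from the tight constraints by complementary slackness. Doing this for every row and every column gives $\lambda_R$, $\lambda_C$ and $\widehat p$ in $O(mn)$ time. One more such program, over all cells, gives $\lambda^*$, as in \cite{Kal}.

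Only the first inequality in (\ref{chain}) needs proof. Let $p_*=(x_*,y_*)\in\Delta_*$. Every row $i$ in the support of $x_*$ satisfies $R[e_i,y_*]=R[p_*]$. By averaging, one of these rows also satisfies $C[e_i,y_*]\ge C[p_*]$. Hence $V[p_*]\le\lambda_R$, and symmetrically $V[p_*]\le\lambda_C$.

\smallskip
(IV): For an integer $N\ge2$ let $\Gamma_N=\{(k/N,1-k/N):k=0,\dots,N\}$ and $\theta=1-1/N$. Taking $k=\lceil(N-1)\alpha_1\rceil$ shows that
\begin{equation}\label{grid}
\text{for each $\alpha\in S_2$ some $\beta\in\Gamma_N$ satisfies $\beta_1\ge\theta\alpha_1$ and $\beta_2\ge\theta\alpha_2$.}
\end{equation}
Put $N=\lceil1/\varepsilon\rceil$, and do the following for each $\beta\in\Gamma_N$. In every row and every column find a \emph{best} cell of $I_+$ and a best cell of $I_-$, meaning one that maximizes $M_w(\beta)$. Then, for every cell $w$, form two candidate pairs $(u,v)$, whenever the cells involved exist:
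\begin{itemize}
\item[(a)] $u$ is the best cell of $I_+$ in the column of $w$, and $v$ is the best cell of $I_-$ in the row of $w$;
\item[(b)] $u$ is the best cell of $I_+$ in the row of $w$, and $v$ is the best cell of $I_-$ in the column of $w$.
\end{itemize}
Apply Theorem \ref{pass}(2) to every candidate. Among the resulting profiles and all pure profiles, return one with the largest $V$. The total time is $O(mnN)$.

If $\lambda_*=\lambda_0$, the output is optimal. Otherwise (\ref{lower}) gives $\alpha$, $u=(i,j)\in I_+$ and $v=(i',j')\in I_-$ with $\pi_\alpha(u,v)=\lambda_*$. Choose $\beta$ by (\ref{grid}), and let $a,d,b,c$ be the values of $M_w(\beta)$ at $w=(i,j),(i',j'),(i,j'),(i',j)$, respectively. The payoffs are nonnegative, so $M_w(\beta)\ge\theta M_w(\alpha)$ for all $w$, and therefore $\pi(a,d;b,c)\ge\theta\lambda_*$.

Candidate (a) at $w=(i',j)$ exists, and its pass value has the form $\pi(a',d';b',c)$ with $a'\ge a$, $d'\ge d$ and $b'\ge0$. This is at least $\pi(a,d;0,c)$. Likewise, candidate (b) at $w=(i,j')$ has pass value at least $\pi(a,d;b,0)$. By Theorem \ref{pass}(3), the output satisfies $V[p]\ge\frac89\theta\lambda_*\ge(\frac89-\varepsilon)\lambda_*$.
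\end{proof}

\begin{remark}
The inequality of TMR follows from (I), because $\pi\le\min\{a,d\}$. For nonnegative payoffs the bound $\lambda_*\ge\lambda^*/2$ follows too, because $\pi(a,d;b,c)\ge\pi(a,d;0,0)\ge\min\{a,d\}/2$. The averaging step in (III) is the familiar one behind the advantage of committing to a mixed strategy; see von Stengel and Zamir \cite{SZ}.
\end{remark}

\section{Computation of Optimal Maximin Solutions}\label{sec4}

More than linear time allows us to go beyond $8/9$. The exact algorithm below uses Davenport--Schinzel sequences \cite{SA} and Chan's randomized reduction from optimization to decision \cite{Chan}. The approximation scheme combines (\ref{lower}) with rounding of the kind used for approximate distance products \cite{Zwick}.

\begin{theorem}\label{alg}
(1) For real $R,C$ with $2\le m\le n$, the value $\lambda_*$ and a profile attaining it can be computed in $O(m^2n\log n)$ expected time, by a randomized algorithm whose answer is always correct.

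(2) For nonnegative $R,C$ and $0<\varepsilon<1$, a profile with $V[p]\ge(1-\varepsilon)\lambda_*$ can be computed with $O(\varepsilon^{-4})$ Boolean products of an $m\times n$ and an $n\times m$ matrix, and additional work linear in the total size of their inputs and outputs. For $m=n$ the time is $\varepsilon^{-4}n^{\omega+o(1)}$, where $\omega$ is the exponent of matrix multiplication.
\end{theorem}

\begin{proof}
(1): By (\ref{supp}) it suffices to solve each of the $\binom m2$ subgames with two rows in $O(n\log n)$ expected time. So assume $m=2$. We first show how to decide whether $\lambda_*>\lambda$, for a given $\lambda$, in $O(n\log n)$ time.

For $t\in[0,1]$ put
\[
\rho_j(t)=tr_{1j}+(1-t)r_{2j}-\lambda,\qquad\gamma_j(t)=tc_{1j}+(1-t)c_{2j}-\lambda .
\]
If $\rho_j(t)$ and $\gamma_j(t)$ are both positive for some $j$ and $t$, the answer is yes. This is checked in $O(n)$ time, and from now on we assume that it does not happen. Let $U_j=\{t\in[0,1]:\rho_j(t)>0\}$. Both $U_j$ and its complement are intervals, possibly empty. Define $f_j=\rho_j/(\rho_j-\gamma_j)$ on $U_j$ and $f_j=0$ elsewhere. Similarly, define $g_j=\gamma_j/(\gamma_j-\rho_j)$ where $\gamma_j>0$ and $g_j=0$ elsewhere. These functions take values in $[0,1]$. They are continuous at every $t$ with $(\rho_j(t),\gamma_j(t))\ne(0,0)$. Let $f=\max_jf_j$ and $g=\max_jg_j$.

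Fix $t$. By Theorem \ref{vn}, some $y$ satisfies $V[(t,1-t),y]>\lambda$ if and only if the sets
\[
\{z\in[0,1]:(1-z)\rho_j(t)+z\gamma_j(t)>0\},\qquad j=1,\dots,n,
\]
cover $[0,1]$. The $j$th set is $[0,f_j(t))$ if $\rho_j(t)>0$, it is $(1-g_j(t),1]$ if $\gamma_j(t)>0$, and otherwise it is empty. The condition is therefore
\begin{equation}\label{test}
f(t)+g(t)>1 .
\end{equation}
Since $V$ is continuous, the set of $t$ satisfying (\ref{test}) is open in $[0,1]$. We may thus ignore finitely many values of $t$.

We claim that $f$ has $O(n)$ pieces. The set where $f=0$ is an interval. Where $f>0$, call the least $j$ with $f_j=f$ the \emph{leader}. Apart from finitely many points, the set $\{f>0\}$ is a finite union of open intervals with constant leader. List these leaders from left to right, merging equal neighbors. We show that no two indices $j<k$ form an alternating subsequence of length four.

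Let $q=\rho_j\gamma_k-\rho_k\gamma_j$, a polynomial of degree at most two. On $U_j\cap U_k$ we have $f_j=f_k$ exactly where $q=0$. If $U_j\cap U_k=\emptyset$ or $q\equiv0$, then $j$ leads only in $U_j$ and $k$ leads only in its complement, so there is no such subsequence. Otherwise $U_j\cup U_k$ is an interval and $q\not\equiv0$. An alternation would give points $t_1<t_2<t_3<t_4$ in this interval at which $q\ne0$ and $f_j-f_k$ alternates strictly in sign. Suppose that $q$ had no zero in $[t_h,t_{h+1}]$. Then neither $(\rho_j,\gamma_j)$ nor $(\rho_k,\gamma_k)$ would vanish there, so $f_j$ and $f_k$ would be continuous there and would agree at some point. That point lies in $U_j\cup U_k$, so the common value is positive and $q$ vanishes at it, a contradiction. Thus $q$ has three distinct zeros, which is impossible.

A sequence on $n$ symbols with no equal neighbors and no alternation of length four has length at most $2n-1$ \cite{SA}. This proves the claim. The claim applies to every subset of the columns, and by symmetry to $g$. Two envelopes can be merged in time linear in their numbers of pieces, by solving a quadratic equation on each interval of their common refinement. Divide and conquer therefore computes $f$ and $g$ in $O(n\log n)$ time. On each interval of the common refinement of $f$ and $g$, condition (\ref{test}) is a quadratic inequality. This completes the decision procedure.

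Now we optimize, following \cite{Chan}. Games of bounded size are solved directly. Otherwise split the columns into ten groups of size at most $\lceil n/10\rceil$. By (\ref{supp}), $\lambda_*$ is the largest of the values of the $45$ subgames formed by two groups. Visit these in random order. Solve the first one recursively. Solve a later one recursively only if the decision procedure shows that its value exceeds the best found so far. The $k$th subgame is solved with probability at most $1/k$, and $\sum_{k\le45}1/k<4.4$. The expected time thus satisfies
\[
E(n)\le4.4\,E(2\lceil n/10\rceil)+O(n\log n).
\]
Since $4.4<5$, we get $E(n)=O(n\log n)$.

\smallskip
(2): Theorem \ref{main}(IV), with accuracy $1/3$, gives a profile of value $L$ with $L\le\lambda_*\le2L$. If $L=0$, this profile is optimal. Otherwise put $N=\lceil4/\varepsilon\rceil$ and $\theta=1-1/N$. Run through all $\beta,\eta\in\Gamma_N$ and all $\lambda\in\{\ell L/N:\ell=1,\dots,2N\}$, writing $M_{ij}$ for $M_{ij}(\beta)$.

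An ordered pair of rows $(i,i')$, possibly equal, \emph{passes the first test} if there are a column $j$ and an integer $0\le k<N$ such that
\begin{equation}\label{bool}
\Big[(i,j)\in I_+,\ \ M_{ij}\ge\lambda,\ \ \eta_1M_{ij}\ge\tfrac kN\lambda\Big]\quad\text{and}\quad\Big[\eta_2M_{i'j}\ge\tfrac{N-1-k}N\lambda\Big].
\end{equation}
For fixed $k$, one Boolean product decides this for all pairs. Condition (\ref{bool}) implies $\eta_1M_{ij}+\eta_2M_{i'j}\ge\theta\lambda$. Conversely, suppose that $(i,j)\in I_+$, $M_{ij}\ge\lambda$ and $\eta_1M_{ij}+\eta_2M_{i'j}\ge\lambda$. Then (\ref{bool}) holds with $k=\min\{N-1,\lfloor N\eta_1M_{ij}/\lambda\rfloor\}$. The \emph{second test} asks for a column $j'$ in the same way, with $I_-$ in place of $I_+$, and with the roles of $i,i'$ and of $\eta_1,\eta_2$ exchanged.

If some pair passes both tests, scan its two rows to find $j$ and $j'$. By (\ref{pidef}), $\pi_\beta((i,j),(i',j'))\ge\theta\lambda$, and Theorem \ref{pass}(2) gives a profile of at least this value. Return the best of these profiles and the pure profiles. We have used $O(N^4)$ products.

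If $\lambda_*=\lambda_0$, the output is optimal. Otherwise take $\alpha,u,v$ attaining (\ref{lower}) and $\xi$ attaining (\ref{pidef}). Applying (\ref{grid}) to $\alpha$ and to $(\xi,1-\xi)$ gives $\beta$ and $\eta$ for which all four terms in (\ref{pidef}) are at least $\theta^2\lambda_*$. One of the thresholds satisfies $\theta^2\lambda_*-L/N\le\lambda\le\theta^2\lambda_*$. For it, the rows of $u$ and $v$ pass both tests. The output has value at least $\theta(\theta^2-1/N)\lambda_*\ge(1-4/N)\lambda_*\ge(1-\varepsilon)\lambda_*$.
\end{proof}

The following small games illustrate the quantities involved.

\begin{example}
The game $R=\begin{bmatrix}7&1\\1&2\end{bmatrix}$, $C=\begin{bmatrix}3&1\\1&4\end{bmatrix}$ appears in \cite{Kal}. Here $\lambda_0=3$, and only the pair $u=(1,1)$, $v=(2,2)$ can contribute more than $1$ to the inner maxima in (\ref{upper}) and (\ref{lower}). For $\alpha=(z,1-z)$ it has $a=3+4z$, $d=4-2z$ and $b=c=1$. Formula (\ref{upper}) gives $\lambda^*=11/3$. The pass value is $1+(2+4z)(3-2z)/(5+2z)$, with maximum $25-16\sqrt2<3$. Hence $\lambda_*=3$.
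\end{example}

\begin{example}\label{tight}
Let $R=\begin{bmatrix}4&1\\1&0\end{bmatrix}$, $C=\begin{bmatrix}0&1\\1&4\end{bmatrix}$. Then $\lambda_R=\lambda_C=1$, $\lambda_*=3/2$ and $\lambda^*=2$. The unique Nash Equilibrium pays $1$ to both players, so the first bound in (\ref{chain}) is exact. Since $\pi(2,2;1,1)=3/2$ and $\pi(2,2;0,1)=4/3$, the constant in Theorem \ref{pass}(3) is sharp.
\end{example}

\begin{example}
Let $\delta>0$. In a $3\times4$ game, put the payoff pairs $(2+\delta,0)$, $(0,2+\delta)$, $(2,0)$, $(0,2)$ in the cells $(1,1)$, $(2,2)$, $(3,3)$, $(3,4)$, and $(0,0)$ elsewhere. The optimal correlated strategy uses only the first two cells. Every profile on their rows and columns has $V\le(2+\delta)/4$, and $\lambda_0=0$, whereas $\lambda_*\ge\lambda_R=1$. So the roundings of \cite{Kal} can lose a factor arbitrarily close to $2$ even against $\lambda_*$.
\end{example}

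\subsection{Reductions from Triangle Problems}\label{sec4-1}

Example \ref{tight} can be turned into a reduction that applies to all algorithms. We use the standard encoding of triangles as four-partite $4$-cycles. Labeled copies of a vertex set also serve as actions in the clique reduction of \cite{HHMS}, where the number of adversary actions grows with the size of the clique.

\begin{theorem}\label{hard}
(1) From a simple graph on $N$ vertices one can construct, in $O(N^2)$ time, a $2N\times2N$ game with payoffs in $\{0,1,4\}$ such that $\lambda_*\ge3/2$ if the graph has a triangle, and $\lambda_*\le4/3$ otherwise. Hence approximating $\lambda_*$ within any factor greater than $8/9$ decides whether the graph has a triangle.

(2) Let $X,Y,Z$ be $N\times N$ integer matrices with entries in $[0,B_0]$, where $B_0$ is a positive integer, and let $W^*=\max_{g,g',h}(X_{gh}+Y_{g'h}+Z_{g'g})$. In $O(N^2)$ time one can construct a $2N\times2N$ game with nonnegative integer payoffs of size $O(B_0^2)$, and an integer $K'$, such that $W^*=\lfloor4\lambda_*\rfloor-K'$.
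\end{theorem}

\begin{proof}
In both games the rows and the columns are indexed by $\{1,\dots,N\}\times\{1,2\}$. We call the second coordinate the \emph{type}. Block $(k,l)$ consists of the cells with a row of type $k$ and a column of type $l$. A \emph{transversal} is a $2\times2$ subgame with one cell in each block. By (\ref{supp}), some optimal profile either lies in a transversal or has a player who uses only one type. In the latter case it avoids block $(1,1)$ or block $(2,2)$.

(1): The payoff pair in row $(g,k)$ and column $(h,l)$ is
\[
\begin{array}{ll}
(4,0)&\text{if $k=l=1$ and $g=h$},\\
(0,4)&\text{if $k=l=2$ and $gh$ is an edge},\\
(1,1)&\text{if $k\ne l$ and $gh$ is an edge},
\end{array}
\]
and $(0,0)$ otherwise. The transversal with rows $(g,1),(g',2)$ and columns $(h,1),(h',2)$ has no zero cell exactly when $g=h$ and $g,g',h'$ form a triangle. It is then the game of Example \ref{tight}, and uniform play gives $V=3/2$.

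Suppose that there is no triangle. A profile that avoids a diagonal block has $V\le1$. So does every profile of a transversal with a zero cell in a diagonal block. The remaining case is a transversal with a zero cell in an off-diagonal block. Let $s$ and $t$ be the probabilities of the row and the column that do not contain this cell. The two payoffs are, in some order, at most $4(1-s)t+st=t(4-3s)$ and $4s(1-t)+st=s(4-3t)$. Therefore
\[
V^2\le s(4-3s)\cdot t(4-3t)\le(4/3)^2 .
\]
The last assertion of (1) follows from $(4/3)/(3/2)=8/9$.

(2): Put $B=3B_0+1$ and $K=8B^2$. Let $W$ be the matrix whose block $(1,1)$ is $B$ times the identity and whose blocks $(1,2),(2,2),(2,1)$ are $X,Y,Z$. Its entries lie in $[0,B]$, and the largest sum of $W$ over a transversal is $B+W^*$. Obtain $R$ from $W$ by adding $K$ throughout block $(1,1)$, and $C$ from $W$ by adding $K$ throughout block $(2,2)$.

A profile that avoids a diagonal block has $V\le B\le K/4$. Consider a transversal on which $W$ has sum $\Sigma$. Uniform play gives $V=(K+\Sigma)/4$. If the actions of type $1$ have probabilities $\frac12+s$ and $\frac12+t$, then the smaller of the probabilities of the two diagonal cells is at most
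\[
\sqrt{(\tfrac14-s^2)(\tfrac14-t^2)}\le\tfrac14-\tfrac12(s^2+t^2).
\]
Also $W[p]\le\Sigma/4+B(|s|+|t|)$. Since $B|s|-Ks^2/2\le B^2/(2K)=1/16$, and likewise for $t$, we get $V\le(K+\Sigma)/4+1/8$. Thus $K+B+W^*\le4\lambda_*\le K+B+W^*+\frac12$, and we take $K'=K+B$.
\end{proof}

\begin{remark}
These are reductions and give no unconditional lower bound. The fastest method we know for detecting a triangle in a dense graph is matrix multiplication \cite{IR}, for which a recent preprint \cite{OA} gives $\omega\le9/4$. If $\omega=2$, the change in complexity at $8/9$ is at most a factor $n^{o(1)}$. Part (1) also shows that extending the linear-time algorithm of \cite{HHMS} from two payoff values to three would give $O(N^2)$ triangle detection. The problem in (2) is subcubically equivalent to all-pairs shortest paths \cite{VW}, which has recently been solved in truly subcubic time for polynomially bounded integer weights \cite{AV}. So (2) does not show that the exponent in Theorem \ref{alg}(1) is optimal.
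\end{remark}

\section{Gap-Free Multilinear Minimax}\label{sec5}

Now let there be $T\ge2$ players, where player $t$ has $n_t$ actions and multilinear expected payoff $A_t[p]$ on $\Delta=S_{n_1}\times\dots\times S_{n_T}$. Write $A[p]=(A_1[p],\dots,A_T[p])$ and, as in \cite{Kal},
\[
\lambda^*=\min_{\alpha\in S_T}\max_{p\in\Delta}\alpha\cdot A[p]\ \ge\ \lambda_*=\max_{p\in\Delta}\min_tA_t[p].
\]
Supports of size $T$ always suffice to attain $\lambda_*$ \cite{HHMS}. For fixed $T$ this gives a test for gap-freeness in $O((n_1\cdots n_T)^T)$ time. The next theorem reduces the supports in the gap-free case. For $T=2$ it is Theorem \ref{main}(II).

\begin{theorem}\label{multi}
(1) $\lambda^*=\lambda_*$ if and only if there is a profile $p$, with $A_t[p]\ge\lambda^*$ for all $t$, in which either at most one player randomizes or every player uses at most $T-1$ actions.

(2) For fixed $T$, this can be decided in $O((n_1\cdots n_T)^{T-1})$ time.

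(3) For $T\ge3$, the number $T-1$ in (1) cannot be lowered.
\end{theorem}

\begin{proof}
(1): Sufficiency is clear. Suppose that $\lambda^*=\lambda_*$. Let $\alpha^*$ attain $\lambda^*$, and let $p$ be an optimal profile with the least total support size. Every pure profile $w$ has $\alpha^*\cdot A[w]\le\lambda^*$, while $\alpha^*\cdot A[p]\ge\lambda^*$. So equality holds for every $w$ that has positive probability under $p$. Hence every profile whose supports lie within those of $p$ has its payoff vector in the $(T-1)$-dimensional affine space $H=\{z:\alpha^*\cdot z=\lambda^*\}$.

Assume that $p$ has neither of the stated forms. After renumbering, player $1$ has a support $J$ with $|J|\ge T$, and the strategy $y$ of player $2$ is not pure. Choose a pure strategy $e$ in the support of $y$ and put $y(s)=(1-s)y+se$. Keeping the other players' strategies fixed, let
\[
P(s)=\operatorname{conv}\{A[e_i,y(s),\dots]:i\in J\}\subseteq H .
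\]
The set of $s\in[0,1]$ with $A[p]\in P(s)$ is closed and contains $0$. Let $s^*$ be its maximum.

If $s^*=1$, then $A[p]$ is the payoff vector of a profile in which player $2$ is pure and no support has grown. This contradicts the choice of $p$. If $s^*<1$, then $A[p]$ is not in the interior of $P(s^*)$ relative to $H$, because an interior point stays in the convex hull under small perturbations of the generating points. So $A[p]$ lies in a face of $P(s^*)$ of dimension at most $T-2$, possibly $P(s^*)$ itself. By Carath\'eodory's theorem it is a convex combination of at most $T-1$ generating points. The support of player $1$ shrinks and no other support grows, which is again a contradiction.

(2): The value $\lambda^*$ is given by a linear program of fixed dimension. So is the maximin value of each subgame in which all players but one have fixed actions. These programs have total size $O(n_1\cdots n_T)$ and are solved in linear time \cite{Meg}. There are $O((n_1\cdots n_T)^{T-1})$ subgames with at most $T-1$ actions per player, and each is solved in constant time.

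(3): Give player $1$ a strategy $x\in S_{T-1}$, player $2$ a strategy $y\in S_2$, and every other player a single action. Let $A_t=x_t-1/(T-1)$ for $t\le T-2$, let $A_{T-1}=y_1-1/2$, and let $A_T=-\sum_{t<T}A_t$. The payoffs sum to zero, so $\lambda^*\le0$. They are all nonnegative exactly when $x$ and $y$ are uniform. Hence $\lambda^*=\lambda_*=0$, and in the only optimal profile two players randomize and one of them uses $T-1$ actions.
\end{proof}

\section*{Final Remarks}

The minimax and maximin values of a bimatrix game are maxima over the same weights and the same pairs of cells. The minimax value depends only on the two cells of a pair. The maximin value also depends on the two other corners of the rectangle that they span. For nonnegative payoffs, ignoring both of these corners retains at least $1/2$ of the value. Keeping the better corner retains at least $8/9$, and for fixed weights the search still takes linear time. A better guarantee is at least as hard as finding a triangle.

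We leave three questions open. Can the factor $8/9$ itself, with no loss of $\varepsilon$, be reached in linear time? Can $\lambda_*$ be computed exactly for $n\times n$ games in $O(n^{3-\delta})$ time for some $\delta>0$? Is there a formula like (\ref{lower}) for three or more players, where Theorem \ref{multi} treats only the case of equality?

\end{document}
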